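# Asymmetric connections limit the time scales of random networks with constrained activity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with random symmetric connections can become slow simply by regulating its mean–square activity $\mu$: in the maximum entropy model of Chen and Bialek, the correlation time grows as $\mu^2$ throughout the supercritical phase. We analyze this linear model without the symmetry assumption. The underlying connections are Gaussian, with any fixed correlation $-1<\gamma<1$ between reciprocal synapses and any supercritical strength, and the network size is taken to infinity before $\mu$. We prove that the activity constraint costs an entropy of order $(\ln\mu)^{-2}$ per synapse. The time over which the network state remains predictable lies between constant multiples of $(\ln\mu)^2$ and $(\ln\mu)^3$, and the upper bound is attained for most values of the Lagrange multiplier, on a logarithmic scale. The integrated correlation time is at most of order $(\ln\mu)^4$. The power law of the symmetric model is thus lost at any fixed degree of asymmetry.

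## I. Introduction

Neurons forget their inputs in a fraction of a second, but the circuits they form remember for much longer. Recurrent feedback can close this gap if it holds the dynamics near an instability, which seems to require careful adjustment of the synapses [1].

Chen and Bialek [2] asked whether one global constraint could replace this adjustment. Building on results for Gaussian matrices with a hard bound on the spectrum [3], they studied the maximum entropy ensemble with fixed mean–square activity $\mu$, enforced by a Lagrange multiplier $\xi$. For symmetric connections above a critical strength they found

$$\mu\sim\xi^{-1/3},\qquad \tau_{\rm corr}\sim\xi^{-2/3}\sim\mu^2 .\tag{1}$$

Real synapses are not symmetric. Without symmetry the activity depends on the eigenvectors, and the ensemble no longer reduces to a gas of eigenvalues. Reference [2] left this case open, with simulations of small networks suggesting a similar picture with different exponents.

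Later work has addressed neighboring questions. McClain *et al.* [4] obtain slow dynamics from a global gain variable, computing correlations for symmetric connections and leaving the asymmetric case open. The eigenvalues of non-Hermitian Gaussian matrices confined to a half plane were studied by Armstrong, Serfaty and Zeitouni [5], and their limiting distribution was found by Byun [6] and by Wang and Zeng [7]. Those results concern a hard constraint on eigenvalues alone, and do not determine the activity or its correlations.

Here we treat the activity constraint for asymmetric networks in the supercritical phase, and show that logarithms replace the power laws in Eq. (1). We work in Schur coordinates, where every linear network is feedforward. This view of recurrent circuits comes from Refs. [8, 9], and averaging over independent Gaussian feedforward weights goes back to Chalker and Mehlig [10] and to Hennequin, Vogels and Gerstner [11]. In our problem the constraint makes these weights dependent. The main step is to show that this dependence cannot prevent amplification unless the constraint is sufficiently strong.

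## II. Setup

As in Ref. [2], the activities of $N$ neurons obey

$$\dot{\mathbf x}=-A\mathbf x+\boldsymbol\eta,\qquad A=1-M,\qquad \langle\eta_i(t)\eta_j(t')\rangle=2\delta_{ij}\delta(t-t').$$

The network is stable if all eigenvalues of $A$ have positive real part. In that case we put $h(t)=e^{-At}$ and

$$\Sigma=2\int_0^\infty hh^{\mathsf T}dt,\qquad Q=2\int_0^\infty h^{\mathsf T}h\,dt,$$

so that $A\Sigma+\Sigma A^{\mathsf T}=A^{\mathsf T}Q+QA=2$. The matrix $\Sigma$ is the stationary covariance. We write $\|\cdot\|$ for the Frobenius norm and ${\rm tr}={\rm Tr}/N$. By Parseval's identity,

$${\rm Tr}\,\Sigma={\rm Tr}\,Q=\frac1\pi\int_{-\infty}^\infty\|(A+i\omega)^{-1}\|^2d\omega .\tag{2}$$

We start from the Gaussian distribution on all real matrices,

$$P_{\rm G}(M)\propto\exp\Big[-\frac N{2s^2}{\rm Tr}\,(M^{\mathsf T}M-\gamma M^2)\Big],\qquad s^2=c^2(1-\gamma^2).$$

Off-diagonal elements have variance $c^2/N$, and $M_{ij}$ and $M_{ji}$ have correlation $\gamma$. Large networks are typically unstable above $c_{\rm crit}=1/(1+\gamma)$. Constraining the activity gives

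$$P_\xi(M)=\frac1{Z(\xi)}P_{\rm G}(M)\,e^{-N\xi\,{\rm Tr}\,\Sigma}\,\mathbf 1\{\text{stable}\}.\tag{3}$$

At $\gamma=0$ this is the ensemble in Appendix E of Ref. [2]. The limit $\gamma\to1$ is their symmetric Model 3, with interaction strength $\sqrt2\,c$. The case $\xi=0$ imposes stability alone. Averages over $P_\xi$ are written $\mathbb E$, and $\mu=\mathbb E\,{\rm tr}\,\Sigma$. We follow two time scales.

*1. Correlation time.* The normalized correlation function and its integral are

$$R(t)=\frac{\mathbb E\,{\rm tr}\,[h(t)\Sigma]}{\mu},\qquad\tau_{\rm corr}=\int_0^\infty R(t)\,dt .$$

*2. Memory time.* Oscillations can make $\tau_{\rm corr}$ small even when the dynamics are slow. We therefore also consider the fraction of the variance of $\mathbf x(t)$ that is predictable from $\mathbf x(0)$:

$$p(t)=\frac{\mathbb E\,{\rm tr}\,[h(t)\Sigma h(t)^{\mathsf T}]}{\mu},\qquad \tau_{\rm mem}=2\int_0^\infty p(t)\,dt=\frac{\mathbb E\,{\rm tr}\,\Sigma Q}{\mu}.$$

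For symmetric networks $\tau_{\rm mem}=\tau_{\rm corr}$ exactly. In general $p$ is decreasing, and with the Cauchy–Schwarz inequality this gives

$$R(t)^2\le p(t)\le\tau_{\rm mem}/2t .\tag{4}$$

We measure the amount of tuning by the relative entropy per synapse, $\Delta S=N^{-2}D_{\rm KL}(P_\xi\|P_{\xi=0})$.

## III. Time scales for the asymmetric ensemble

### A. Scaling in the supercritical phase

From now on we fix $-1<\gamma<1$ and $c>c_{\rm crit}$, and set $L=\ln(1/\xi)$. The constants in $\lesssim$ and $\asymp$, and all positive constants named $K$ or $\kappa$, depend only on $c$ and $\gamma$.

**Theorem.** *For every sufficiently small $\xi>0$ and all $N\ge N_0(\xi,c,\gamma)$, the following hold.*

*(a) The activity satisfies $\xi^{-1}L^{-3}\lesssim\mu\lesssim\xi^{-1}L^{-2}$. In particular, $\ln\mu\asymp L$.*

*(b) The time scales satisfy*
$$(\ln\mu)^2\lesssim\tau_{\rm mem}\lesssim(\ln\mu)^3,\qquad \tau_{\rm corr}\lesssim(\ln\mu)^4 .$$

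*(c) The exponent 3 is sharp. Regarding $\tau_{\rm mem}$ as a function of the multiplier,*
$$\frac1L\int_L^{2L}\frac{d\ell}{\tau_{\rm mem}(e^{-\ell})}\asymp L^{-3}.$$

*(d) The entropy cost is $\Delta S\asymp(\ln\mu)^{-2}$.*

By (c) and Markov's inequality, $\tau_{\rm mem}(e^{-\ell})\gtrsim\varepsilon L^3$ outside a fraction $\varepsilon$ of the interval $L\le\ell\le2L$.

The theorem follows from three lemmas, each for small $\xi$ and $N$ sufficiently large.

### B. The cost of constraining the activity

The free energy of the constraint is

$$F(\xi)=-\frac1{N^2}\ln\frac{Z(\xi)}{Z(0)}=\int_0^\xi\mu(\xi')\,d\xi' .$$

**Lemma 1.** $F(\xi)\lesssim L^{-2}$.

Stability forces a finite fraction of the eigenvalues of $A$ toward the imaginary axis (Appendix A). Modes with nearly equal frequencies then amplify one another through the feedforward weights. In Appendix B we weaken the weights between modes whose frequencies differ by less than $\delta$. This costs an entropy of order $\delta$ and keeps the activity below $e^{K/\sqrt\delta}$.

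### C. Amplification that cannot be avoided

**Lemma 2.** $\xi\mu\gtrsim L^{-3}$.

In Appendix C we arrange the modes within a distance $w$ of the axis into about $1/w$ feedforward stages. Between successive stages, the constraint substantially suppresses only $O(N^2\xi\mu)$ linear combinations of the weights. Blocking the amplification would require suppressing of order $N^2w^3$ of them. If $\xi\mu\ll w^3$, the activity therefore grows exponentially in $1/w$. This is impossible once $w$ is a small multiple of $1/L$.

### D. From activity to time scales

**Lemma 3.** *We have $\xi\mu\,\tau_{\rm mem}\asymp1$, with a threshold on $N$ that does not depend on $\xi$. If $1\le\mu\le1/\xi$, then $\tau_{\rm corr}\lesssim L(1+\tau_{\rm mem})$.*

This is proved in Appendix D by integration by parts.

*Proof of the theorem.* The derivative $d\mu/d\xi$ is minus a variance, so $\mu$ decreases with $\xi$ and $\xi\mu\le F(\xi)$. Lemmas 1 and 2 give (a), and Lemma 3 then gives (b). Next,

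$$\int_L^{2L}\frac{d\ell}{\tau_{\rm mem}(e^{-\ell})}\asymp\int_{\xi^2}^{\xi}\mu(\xi')\,d\xi'\asymp L^{-2}.$$

The first relation is Lemma 3. In the second, the upper bound is Lemma 1, and the lower bound follows from Lemma 2 and Fatou's lemma as $N\to\infty$. This proves (c). Finally, $\Delta S=F-\xi\mu\le F$, while

$$\Delta S=\int_0^\xi[\mu(\xi')-\mu(\xi)]\,d\xi'\ge\int_{\xi^4}^{\xi^2}\mu(\xi')\,d\xi'-\xi^2\mu(\xi)\gtrsim L^{-2}.$$

This proves (d). ∎

## IV. Discussion

In a symmetric network, large activity can only come from slow modes. An asymmetric network can also produce it by feedforward amplification, and we have found that a large dynamic range then buys very little time. A memory time $\tau$ requires $\mu\sim\tau^{1/2}$ in the symmetric model, but $\mu\ge\exp(\kappa\tau^{1/3})$ in the regime studied here. Within these Gaussian ensembles, exact reciprocity is itself a form of fine tuning.

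The results are asymptotic, and the constants are not uniform as $\gamma\to1$. We have not treated the crossover to Eq. (1), or $c\le c_{\rm crit}$. We have also not shown that $\tau_{\rm mem}\gtrsim L^3$ at every $\xi$, or that the exponent 4 for $\tau_{\rm corr}$ is optimal.

Finally, the theorem does not determine the decay rate of the single slowest mode, which was fitted to $\xi^{1/3}$ in Ref. [2]. Whatever that rate is, Eq. (4) shows that only a vanishing fraction of the variance remains predictable at times much longer than $(\ln\mu)^3$.

## References

1. H. S. Seung, Proc. Natl. Acad. Sci. USA **93**, 13339 (1996).
2. X. Chen and W. Bialek, Phys. Rev. E **110**, 034407 (2024); arXiv:2008.11674.
3. D. S. Dean and S. N. Majumdar, Phys. Rev. Lett. **97**, 160201 (2006).
4. K. McClain, S. Rawat, M. Morrell, S. Martiniani, D. J. Heeger and F. Morone, arXiv:2608.21586.
5. S. N. Armstrong, S. Serfaty and O. Zeitouni, Potential Anal. **41**, 945 (2014).
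6. S.-S. Byun, arXiv:2612.26139.
7. S. Wang and Q. Zeng, arXiv:2612.49298.
8. M. S. Goldman, Neuron **61**, 621 (2009).
9. B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).
10. J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998).
11. G. Hennequin, T. P. Vogels and W. Gerstner, Phys. Rev. E **86**, 011909 (2012).
12. N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. **67**, 941 (1991); A. Edelman, J. Multivariate Anal. **60**, 203 (1997).
13. G. Ben Arous and O. Zeitouni, ESAIM Probab. Stat. **2**, 123 (1998).
14. E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields* (Springer, 1997).
15. D. Petz and F. Hiai, Contemp. Math. **217**, 205 (1998).

## Appendix A: Schur coordinates and the spectral distribution

### 1. The Gaussian ensemble

Write the eigenvalues of $A$ as $z=x+iy$. Order the real eigenvalues and conjugate pairs by any measurable rule that depends only on the spectrum. In a suitable orthonormal basis, $A$ is block upper triangular, with diagonal blocks $Z_j$ of size 1 or 2 in this order. We choose the basis within each block uniformly at random.

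For a pair $z_j,\bar z_j$ with $y_j>0$, put $d_j^2=\|Z_j\|^2-2|z_j|^2$. Triangularizing $Z_j$ over $\mathbb C$ gives

$$\|(Z_j+\zeta)^{-1}\|^2=\frac1{|z_j+\zeta|^2}+\frac1{|\bar z_j+\zeta|^2}+\frac{d_j^2}{|z_j+\zeta|^2|\bar z_j+\zeta|^2}.\tag{A1}$$

For any ordering, the Jacobian of the block Schur decomposition depends only on the spectrum, and so does ${\rm Tr}\,M^2$. This yields the following standard facts about $P_{\rm G}$ [12].

**(S1)** Given the $Z_j$, the entries above them are independent $\mathcal N(0,s^2/N)$ variables.

**(S2)** Given the spectrum, the $d_j$ are independent, with densities proportional to $d\,(d^2+4y_j^2)^{-1/2}e^{-Nd^2/2s^2}$ on $d>0$.

**(S3)** On configurations with $m$ conjugate pairs, the eigenvalues have density

$$\mathcal C_N\,e^{O(N\ln N)}\prod_{i<j}|z_i-z_j|\;\prod_{i=1}^Ne^{-NW(z_i)}\prod_{y_j>0}\psi\big(\sqrt{2N}\,y_j/s\big),$$

where

$$W(z)=\frac{(x-1)^2}{2c^2(1+\gamma)}+\frac{y^2}{2c^2(1-\gamma)},\qquad\psi(u)=e^{u^2}{\rm erfc}\,u .$$

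Here $\mathcal C_N$ is independent of $m$, the factor $e^{O(N\ln N)}$ is combinatorial, and $(1+u)^{-1}\lesssim\psi(u)\le1$.

Let $\nu_N$ be the empirical distribution of the eigenvalues, and define

$$I(\nu)=\int W\,d\nu-\frac12\iint\ln|z-z'|\,d\nu\,d\nu .$$

For every weakly closed set $\mathcal B$ of probability measures on the half plane $\mathbb H=\{x\ge0\}$,

$$P_{\rm G}(\text{stable},\ \nu_N\in\mathcal B)\le\mathcal C_N\exp\big[-N^2\inf_{\mathcal B}I+o(N^2)\big].\tag{A2}$$

This is the usual large deviation upper bound [13]. Indeed, let $\chi(z,z')=\frac12[W(z)+W(z')-\ln|z-z'|]$. The three products in (S3) are together at most $\exp[-\sum_{i\ne j}\chi(z_i,z_j)]\prod_ie^{-W(z_i)}$. One truncates $\chi$ from above, integrates, and removes the truncation after $N\to\infty$. Since $\chi$ is bounded below, integrating over all configurations also shows that $\mathcal C_N\ge e^{-KN^2}$.

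### 2. The limiting distribution

By Theorem I.1.3 of Ref. [14], $I$ has a unique minimizer $\nu_*$ on $\mathbb H$. It is symmetric under conjugation and supported in a disc $|z|\le R_0$. For a suitable additive constant, its potential $u(z)=\int\ln|z-z'|\,d\nu_*(z')+{\rm const}$ satisfies $u\ge W$ on the support, and $u\le W$ on $\mathbb H$ outside a set of zero capacity. By subharmonicity, $u\le W$ at every point with $x>0$.

These inequalities show that $I(\nu)-I(\nu_*)$ is at least half the logarithmic energy of $\nu-\nu_*$. The Cauchy–Schwarz inequality for this energy gives

$$|\nu(\varphi)-\nu_*(\varphi)|^2\le\frac1\pi\|\nabla\varphi\|_2^2\,[I(\nu)-I(\nu_*)]\tag{A3}$$

for probability measures $\nu$ on $\mathbb H$ and compactly supported Lipschitz functions $\varphi$. Here $\nu(\varphi)=\int\varphi\,d\nu$.

The measure $\nu_*$ is computed explicitly in Refs. [6, 7]. We need only three qualitative properties, which we verify directly for completeness.

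**(i) The marginal distribution of $y$ has a density bounded by a constant $\rho_0$.**

Let $u_\epsilon(z)=\frac12[u(z+i\epsilon)+u(z-i\epsilon)]$. Since $W$ is quadratic, $u_\epsilon\le u+K\epsilon^2$ holds $\nu_*$-almost everywhere. Both functions are potentials of probability measures, and $\nu_*$ has finite energy. The domination principle (Ref. [14], Theorem II.3.2) therefore extends the inequality to the whole plane. For $|x|\ge2R_0$, direct differentiation gives $u_\epsilon-u\le2\epsilon^2/x^2$. Hence

$$\pi\int(\epsilon-|y-y'|)_+\,d\nu_*(z')=\int_{\mathbb R}(u_\epsilon-u)(x+iy)\,dx\lesssim\epsilon^2$$

for all $y$ and $\epsilon$, which proves (i).

**(ii) The line $x=0$ has positive mass.**

Suppose it does not. At a support point with $x>0$, the function $u-W$ has a local maximum. Jensen's formula then bounds the mass within a small distance $\epsilon$ of that point by $K\epsilon^2$. Thus $\nu_*$ has a bounded density, and $u$ is $C^1$.

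Put $\alpha=1/[c^2(1+\gamma)]$. On the support, $\partial_xu=\partial_xW\ge-\alpha$. Off the support, $\partial_xu$ is harmonic and vanishes at infinity, so $\partial_xu\ge-\alpha$ everywhere. For $x<0$ we have $\partial_xW<-\alpha$, and therefore $u\le W$ there as well.

It follows that $\nu_*$ minimizes $I$ on the whole plane. That minimizer is uniform on the ellipse centered at 1 with horizontal semi-axis $c(1+\gamma)$ [15]. Since $c(1+\gamma)>1$, this ellipse is not contained in $\mathbb H$, a contradiction.

**(iii) The mean satisfies $\int x\,d\nu_*>1$.**

Translating $\nu_*$ to the right by $\epsilon$ raises $I$ by $\alpha\epsilon(\int x\,d\nu_*-1)+\alpha\epsilon^2/2$. Apply Eq. (A3) to $(1-|x|/\epsilon)_+$ times a fixed cutoff in $y$. This function has $\|\nabla\varphi\|_2^2\lesssim1/\epsilon$, so by (ii) the increase of $I$ is at least $\kappa\epsilon$. Letting $\epsilon\to0$ proves (iii).

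## Appendix B: A trial ensemble and the proof of Lemma 1

Fix a small $\delta>0$. Let $\nu_\delta$ be the convolution of $\nu_*$ with the uniform distribution on the disc $|z-2\delta|\le\delta$. It has a bounded density, is supported in $x\ge\delta$, and still satisfies (i). The logarithmic energy is convex and translation invariant, so $I(\nu_\delta)\le I(\nu_*)+K\delta$.

Define a distribution $P'$ on stable matrices as follows.

1. Draw $\lfloor N/2\rfloor$ eigenvalues independently from $\nu_\delta$ conditioned on $y>0$, and add their conjugates. Order the pairs by increasing $y$. If $N$ is odd, place first one real eigenvalue, uniform on $[1,2]$.
2. Draw the diagonal blocks as under $P_{\rm G}$, conditioned on all $d_j\le\delta$.
3. Draw independent centered Gaussian entries above the diagonal blocks. Between pairs $i<j$, use the variance
$$\frac{s^2}Nv(y_j-y_i),\qquad v(y)=\min(1,y^2/\delta^2).$$
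In the row of the real eigenvalue, if present, use $s^2/N$.
4. Conjugate by a uniformly random orthogonal matrix.

*Entropy.* By (S3), the first step contributes $-\ln\mathcal C_N+N^2I(\nu_\delta)+o(N^2)$ to $D_{\rm KL}(P'\|P_{\rm G})$. By (S2), each event $d_j\le\delta$ has probability at least $1/2$ for large $N$, so the second step contributes $O(N)$. The third contributes at most $2\sum_{i<j}\mathbb E'\ln[1/v(y_j-y_i)]$. This is $O(\delta N^2)$, by (i) and $\int\ln(1/v)\,dy=4\delta$. Thus

$$D_{\rm KL}(P'\|P_{\rm G})\le-\ln\mathcal C_N+N^2[I(\nu_*)+K\delta]+o(N^2).\tag{B1}$$

*Activity.* First take $N$ even and, by symmetry, $\omega\ge0$. Equation (A1) gives $\|(Z_j+i\omega)^{-1}\|^2\le3/[(y_j-\omega)^2+\delta^2]$. Expand the resolvent of $A$ as a sum over increasing paths of blocks. Given the diagonal blocks, distinct paths are uncorrelated. Averaging also over the eigenvalues gives

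$$\frac{s^2}N\mathbb E'\|(A+i\omega)^{-1}\|^2\le\sum_{n\ge1}\int\prod_{l=1}^nf(y_l-\omega)\prod_{l=1}^{n-1}v(y_{l+1}-y_l)\,d^ny .\tag{B2}$$

The integral is over $0<y_1<\dots<y_n<R_0+1$, and $f(y)=a_0/(y^2+\delta^2)$ with $a_0=3\rho_0s^2$.

Divide the axis of $y-\omega$ into the intervals $\pm[0,\delta]$, the intervals $\pm[\ell,2\ell]$ for $\ell=\delta,2\delta,4\delta,\ldots<\sqrt\delta$, and two remaining half lines. Drop the factors $v\le1$ that link different pieces. The right side of Eq. (B2) is then at most $\prod(1+J)$, where $J$ is the same sum restricted to one piece.

On a half line, $1+J\le\exp\int f\le e^{a_0/\sqrt\delta}$. On an interval of length $\ell$ we have $f\le a_0/\ell^2$. Using $v(y)\le y^2/\delta^2$ and integrating over the gaps,

$$J\le\sum_{n\ge1}\Big(\frac{a_0}{\ell^2}\Big)^n\Big(\frac2{\delta^2}\Big)^{n-1}\frac{\ell^{3n-2}}{(3n-2)!}\le\frac{a_0}\ell\exp\Big[\Big(\frac{2a_0\ell}{\delta^2}\Big)^{1/3}\Big].$$

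The exponents sum to $O(\delta^{-1/2})$, and the prefactors contribute $\exp O(\ln^2\delta)$. Hence Eq. (B2) is at most $e^{K/\sqrt\delta}$. For $\omega\ge2R_0+2$, dropping every $v$ bounds it by $K/\omega^2$. Equation (2) now gives

$$\mathbb E'\,{\rm tr}\,\Sigma\le e^{K/\sqrt\delta}.$$

For odd $N$, the extra row multiplies the bound on the mean squared resolvent norm by at most $1+s^2/N$ and adds at most $1/(1+\omega^2)$. The same conclusion holds.

*Free energy.* The Gibbs variational inequality states that $-\ln Z(\xi)\le D_{\rm KL}(P'\|P_{\rm G})+N^2\xi\,\mathbb E'{\rm tr}\,\Sigma$. Choose $\sqrt\delta=2K/L$, so that the last term is at most $N^2\sqrt\xi$. For large $N$ we obtain

$$Z(\xi)\ge\mathcal C_N\exp\big[-N^2\big(I(\nu_*)+K_0L^{-2}\big)\big].\tag{B3}$$

Bounding $Z(0)$ by Eq. (A2) proves Lemma 1. ∎

We record two consequences. Because $Z$ is decreasing, both hold uniformly for all multipliers in $(0,\xi]$. First, Eqs. (A2), (A3) and (B3) show that for each fixed compactly supported Lipschitz $\varphi$,

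$$|\nu_N(\varphi)-\nu_*(\varphi)|\le K_1\|\nabla\varphi\|_2/L\tag{B4}$$

with probability tending to one as $N\to\infty$. Second, $D_{\rm KL}(P_\xi\|P_{\rm G})\le-\ln Z(\xi)\lesssim N^2$. The Gaussian average of $e^{\kappa N\|A\|^2}$ is at most $e^{KN^2}$ for small $\kappa$, so the entropy inequality gives

$$\mathbb E\|A\|^2\lesssim N .\tag{B5}$$

## Appendix C: Growth through successive stages and the proof of Lemma 2

Let $w=\epsilon_0/L$, where the constant $\epsilon_0$ will be chosen at the end. No other constant in this appendix depends on $\epsilon_0$, provided $\xi$ is small enough.

### 1. The weights across a cut are Gaussian

Cut the Schur form between two diagonal blocks:

$$A=\begin{pmatrix}A_1&T\\0&A_2\end{pmatrix}.$$

By Eq. (2), ${\rm Tr}\,\Sigma$ is the sum of nonnegative terms independent of $T$ and the nonnegative quadratic form

$$\langle T,\mathcal HT\rangle=\frac1\pi\int\|(A_1+i\omega)^{-1}T(A_2+i\omega)^{-1}\|^2d\omega .$$

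Together with (S1), this determines the law of $T$ under $P_\xi$, given $A_1$ and $A_2$. It is centered Gaussian with covariance

$$\frac{s^2}N(1+X)^{-1},\qquad X=2s^2\xi\,\mathcal H\ge0 .$$

In particular, for complex matrices $O_1,O_2$ determined by $A_1,A_2$,

$$\mathbb E\big[\|O_1TO_2\|^2\,\big|\,A_1,A_2\big]\le\frac{s^2}N\|O_1\|^2\|O_2\|^2 .\tag{C1}$$

The conditional mean of $N\xi\langle T,\mathcal HT\rangle$ is $\frac12{\rm Tr}\,[X(1+X)^{-1}]$. Therefore

$$\#\{\text{eigenvalues of }X\text{ above }1\}\le4N\xi\,\mathbb E[{\rm Tr}\,\Sigma\mid A_1,A_2].\tag{C2}$$

### 2. Ordering the modes

By (i), (ii) and symmetry, there is $y_0>0$ such that $m_1=\nu_*(x=0,\ y\ge3y_0)>0$. For integers $j$ with $2y_0\le jw\le R_0+1$, put

$$\varphi_j(z)=(1-|x|/w)_+\,(1-|y-jw|/w)_+ .$$

Then $\sum_j\nu_*(\varphi_j)\ge m_1$ and $\nu_*(\varphi_j)\le\rho_0w$. Each of the finitely many sums $\sum_j\pm\varphi_j$ has squared gradient norm $O(1/w)$. By Eq. (B4), with probability tending to one,

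$$\sum_j|\nu_N(\varphi_j)-\nu_*(\varphi_j)|\le\frac K{L\sqrt w}\le\frac{m_1}2 .$$

We condition on this event, which depends only on the spectrum, and write $\bar{\mathbb E}$ for the conditional average. For nonnegative quantities, $\bar{\mathbb E}\le2\mathbb E$.

On this event $\sum_j\min[\nu_N(\varphi_j),\rho_0w]\ge m_1/2$. The sum has $O(1/w)$ terms, so a number of order $1/w$ of them are $\gtrsim w$. Keep those of the more frequent parity. We obtain $n=\lfloor\kappa_1/w\rfloor$ disjoint boxes

$$0<x<w,\qquad|y-\omega_a|<w\qquad(a=1,\dots,n),$$

each containing at least $\kappa_1wN$ eigenvalues. The frequencies $\omega_a\ge2y_0$ are distinct multiples of $w$. Set

$$k=\lfloor1/w\rfloor,\qquad q=\lfloor\kappa_1w^2N/2\rfloor,\qquad\zeta_a=w+i\omega_a .$$

From each box select $k$ disjoint *packets*, each consisting of $2q$ eigenvalues and their conjugates. *Stage* $b$ consists of the $b$th packet from every box, in the order $a=1,\dots,n$. Order the Schur form by stages, with all unselected eigenvalues last. These choices use only the spectrum. An eigenvalue $z_j$ in box $a$ satisfies $|\bar z_j+\zeta_a|\le3w$.

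### 3. Measuring the amplification

Let $A^{(b)}$ be the leading block formed by stages $1,\dots,b$. Let $S_{ab}$ be the sum of the logarithms of the $q$ largest squared singular values of $(A^{(b)}+\zeta_a)^{-1}$. Then

$$S_{a1}\ge0,\qquad S_{ak}\le q\ln\frac{{\rm Tr}\,\Sigma}{4wq}.\tag{C3}$$

The first bound follows from Weyl's product inequality, because the resolvent has at least $q$ eigenvalues of modulus at least $1/(3w)\ge1$. For the second, Cauchy–Schwarz applied to $\int_0^\infty e^{-\zeta_at}h\,dt$ gives $\|(A+\zeta_a)^{-1}\|^2\le{\rm Tr}\,\Sigma/4w$. The resolvent of $A^{(k)}$ is a block of this matrix, and the arithmetic–geometric mean inequality applies.

Consider the step from $b$ to $b+1$. Let $B$ be the diagonal block of stage $b+1$, let $T_0$ be the block connecting $A^{(b)}$ with $B$, and put $H_a=(B+\zeta_a)^{-1}$. Let the columns of $U_a$ be the top $q$ right singular vectors of $G=(A^{(b)}+\zeta_a)^{-1}$.

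The first block row of the new resolvent is $G\,(1,\,-T_0H_a)$. Multiply this row by its adjoint and compress to the top $q$ left singular vectors of $G$. Eigenvalue interlacing gives

$$S_{a,b+1}-S_{ab}\ge\ln\det\big(1+U_a^*T_0H_aH_a^*T_0^{\mathsf T}U_a\big)\ge0 .\tag{C4}$$

### 4. Resonant directions within a stage

Let $B_a$ be the diagonal block of packet $a$ in $B$. Each of its $2q$ blocks $Z_j$ has a unit eigenvector with eigenvalue $\bar z_j$. These vectors occupy different coordinates, so they are orthonormal. By Eq. (C1), every entry above the diagonal blocks has second moment at most $s^2/N$. The restriction of $B_a+\zeta_a$ to the span of these vectors therefore has mean squared Frobenius norm $O(qw^2+q^2/N)=O(qw^2)$.

Let the columns of $E_a$ be the $q$ right singular vectors of this restriction with the smallest singular values. Then

$$\|(B_a+\zeta_a)E_a\|_{\rm op}=\theta_aw,\qquad\bar{\mathbb E}\,\theta_a^2\lesssim1 .\tag{C5}$$

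Let $B_{<a}$ be the block of earlier packets in the same stage, and let $T_a$ connect it with $B_a$. Define

$$V_a=\begin{pmatrix}-(B_{<a}+\zeta_a)^{-1}T_aE_a\\E_a\\0\end{pmatrix},\qquad\hat V_a=V_a(V_a^*V_a)^{-1/2}.$$

The only nonzero block of $(B+\zeta_a)V_a$ is $(B_a+\zeta_a)E_a$. Since $V_a^*V_a\ge1$, this implies

$$H_aH_a^*\ge\frac{V_aV_a^*}{\theta_a^2w^2}\ge\frac{\hat V_a\hat V_a^*}{\theta_a^2w^2}.\tag{C6}$$

We also need the ranges of different $V_a$ not to be nearly parallel. This is measured by

$$\beta=\frac1{nq}\sum_a\ln\det V_a^*V_a\ge0 .$$

Condition on all the $Z_j$, and build $B_{<a}$ one pair at a time. If $G'$ is the current resolvent at $\zeta_a$ and $g_j=(Z_j+\zeta_a)^{-1}$, adding pair $j$ increases $\|G'\|^2$ by $\|g_j\|^2+\|G'T'g_j\|^2$, where $T'$ is the new column block. By Eq. (C1), the quantity $1+(s^2/N)\|G'\|^2$ is multiplied, in conditional mean, by at most $1+(s^2/N)\|g_j\|^2$.

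Now apply Eq. (C1) at the cut just before packet $a$, noting that $E_a$ depends only on $B_a$ and the spectrum. We find

$$\frac1q\,\bar{\mathbb E}\big[\|V_a\|^2\,\big|\,\{Z_j\}\big]\le\exp\Big[\frac{s^2}N\sum_{j\in\text{stage}}\|(Z_j+\zeta_a)^{-1}\|^2\Big].$$

By Eq. (A1) and $|z_j+\zeta_a|\ge y_0$,

$$\sum_a\|(Z_j+\zeta_a)^{-1}\|^2\le\sum_a\frac{2+d_j^2/y_0^2}{w^2+(y_j-\omega_a)^2}\lesssim\frac{1+d_j^2}{w^2}.$$

We have $\ln\det V_a^*V_a\le q\ln(\|V_a\|^2/q)$ and $\sum_jd_j^2\le\|A\|^2$. Jensen's inequality and Eq. (B5) thus give

$$\sum_{\rm steps}\bar{\mathbb E}\,\beta\lesssim\frac1{nw^2}\lesssim k .\tag{C7}$$

Put $D=nq^2\asymp w^3N^2$. Call a step *good* if both of the following hold:

- $\beta+n^{-1}\sum_a\theta_a^2\le K_2$;
- at the cut after stage $b$, the matrix $X$ has at most $D/256$ eigenvalues above 1.

Suppose, for a contradiction, that

$$\xi\mu\le\kappa_2w^3 .\tag{C8}$$

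Choose $K_2$ large and $\kappa_2$ small. By Eqs. (C2), (C5), (C7) and Markov's inequality, the expected number of good steps is at least $(k-1)/2$.

### 5. Every good step amplifies

Condition on the blocks $A_1,A_2$ at the cut of a good step. They determine that the step is good, and they determine $U_a$, $V_a$ and $\theta_a$. The remaining random matrix $T$ contains $T_0$ as a submatrix. Consider the complex linear map

$$\mathcal L:T\mapsto(Y_a)_{a\le n}\in\mathbb C^D,\qquad Y_a=U_a^*T_0\hat V_a .$$

The matrix $\mathcal L\mathcal L^*$ is the Gram matrix of the rank one matrices $uv^*$, where $u$ is a column of $U_a$ and $v$ a column of $\hat V_a$. Its trace is $D$.

If $\hat V_a$ is replaced by $V_a$, the Gram determinant is at least 1. Indeed, the members with index $a$ have orthonormal components in the columns of packet $a$, where all members with smaller index vanish. Restoring the normalization gives

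$$\det\mathcal L\mathcal L^*\ge\prod_a(\det V_a^*V_a)^{-q}=e^{-\beta D}.$$

The eigenvalues of $\mathcal L\mathcal L^*$ therefore satisfy $\sum(\lambda-1-\ln\lambda)\le K_2D$. At most $D/256$ of them lie below $\lambda_*=e^{-1-256K_2}$. Also, $(1+X)^{-1}$ has at most $D/256$ eigenvalues below $1/2$. By the rank inequality for eigenvalues,

$$\mathcal L(1+X)^{-1}\mathcal L^*\ge\tfrac12\lambda_*\Pi$$

for an orthogonal projection $\Pi$ of corank at most $D/128$.

Let $Y'$ be an independent copy of $Y$. Then $Y+iY'$ is a circular complex Gaussian vector with covariance at least $\sigma^2\Pi$, where $\sigma^2=\lambda_*s^2/N$. It has the law of $\sigma\Pi\Gamma\pm\Gamma'$ for either sign, where $\Gamma$ is a standard complex Gaussian vector and $\Gamma'$ is an independent centered Gaussian vector.

Write $\mathsf n(Y;r)$ for the number of singular values of a matrix $Y$ above $r$. We use Weyl's inequality in the form

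$$\mathsf n(Y+Y';r+r')\le\mathsf n(Y;r)+\mathsf n(Y';r').$$

Applying it first to the sum over the two signs, and then to $Y_a+iY_a'$, gives

$$\mathbb E\,\mathsf n\big((\Pi\Gamma)_a;\sqrt q/4\big)\le4\,\mathbb E\,\mathsf n\big(Y_a;\sigma\sqrt q/8\big).$$

It also gives

$$\mathsf n(\Gamma_a;\sqrt q/2)\le\mathsf n\big((\Pi\Gamma)_a;\sqrt q/4\big)+\frac{16}q\|((1-\Pi)\Gamma)_a\|^2 .$$

The last terms have total mean at most $16D/(128q)=nq/8$. Each $\Gamma_a$ is a $q\times q$ standard complex Gaussian matrix, with $\mathbb E\,{\rm Tr}\,\Gamma_a\Gamma_a^*=q^2$ and $\mathbb E\,{\rm Tr}\,(\Gamma_a\Gamma_a^*)^2=2q^3$. The Paley–Zygmund inequality gives $\mathbb E\,\mathsf n(\Gamma_a;\sqrt q/2)\ge q/4$. Combining these estimates,

$$\sum_a\mathbb E\,\mathsf n\big(Y_a;\sigma\sqrt q/8\big)\ge nq/32 .$$

At most $n/64$ indices have $\theta_a^2>64K_2$, and discarding them loses at most $nq/64$ singular values. By Eqs. (C4) and (C6), each remaining singular value counted above contributes at least

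$$\ln\Big(1+\frac{\sigma^2q}{64^2K_2w^2}\Big)\ge\kappa_3 ,$$

because $q/N\asymp w^2$. A good step thus increases $\sum_aS_{ab}$ by at least $\kappa_3nq/64$ in conditional mean.

### 6. Conclusion

No step decreases $S_{ab}$. Summing over the steps, and using Eq. (C3) with Jensen's inequality,

$$\frac{\kappa_3(k-1)}{128}\le\ln\frac{N\mu}{2wq}\le\ln\frac{K\mu}{w^3}\le L+K .$$

The last inequality uses Eq. (C8). Hence $k\le K_3L$. But $k=\lfloor L/\epsilon_0\rfloor$, which is a contradiction for $\epsilon_0=1/(2K_3)$ and large $L$. Equation (C8) must fail, so $\xi\mu>\kappa_2\epsilon_0^3L^{-3}$. ∎

## Appendix D: Sum rules and the proof of Lemma 3

Differentiating the Lyapunov equations gives

$$\delta\,{\rm Tr}\,\Sigma=-{\rm Tr}\,(\Sigma Q\,\delta A),\qquad\delta Q=-\int_0^\infty h^{\mathsf T}(\delta A^{\mathsf T}Q+Q\,\delta A)\,h\,dt .$$

At fixed $N$, the matrices $\Sigma$, $Q$ and their derivatives are bounded by polynomials in ${\rm Tr}\,\Sigma$. Moreover, ${\rm Tr}\,\Sigma\ge1/\min_i{\rm Re}\,z_i$ diverges at the boundary of the stable set. For $\xi>0$ we may therefore integrate by parts in Eq. (3) without boundary terms. For either of the symmetric vector fields $\Phi(A)=1$ and $\Phi(A)=Q$, this gives

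$$N\xi\,\mathbb E\,{\rm Tr}\,\Sigma Q\Phi=-N\alpha\,\mathbb E\,{\rm Tr}\,M\Phi-\mathbb E\,{\rm div}\,\Phi ,\tag{D1}$$

where again $\alpha=1/[c^2(1+\gamma)]$.

*Memory time.* With $\Phi=1$, we obtain the exact identity

$$\xi\mu\,\tau_{\rm mem}=\alpha\,(\mathbb E\,{\rm tr}\,A-1).$$

The right side is bounded above by Eq. (B5). For the lower bound, choose a compactly supported Lipschitz function with $0\le\varphi\le x$ on $\mathbb H$ and $\varphi=x$ on the support of $\nu_*$. Then ${\rm tr}\,A\ge\nu_N(\varphi)$. Property (iii) and Eq. (B4) give $\mathbb E\,{\rm tr}\,A\ge1+\kappa$.

It suffices to use Eqs. (B4) and (B5) at one fixed small multiplier, since they hold uniformly below it. The threshold on $N$ is therefore independent of $\xi$. This proves the first assertion.

*Correlation time.* With $\Phi=Q$, we have ${\rm Tr}\,MQ={\rm Tr}\,Q-N\ge-N$ and

$$|{\rm div}\,Q|=\Big|\int_0^\infty\big[{\rm Tr}\,(hQh)+{\rm Tr}\,(Qh)\,{\rm Tr}\,h\big]dt\Big|\le(N+1)\int_0^\infty\|Qh\|\,\|h\|\,dt .$$

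By Cauchy–Schwarz, the last expression is at most $N({\rm Tr}\,\Sigma Q^2\;{\rm Tr}\,\Sigma)^{1/2}$. Writing $m_2=\mathbb E\,{\rm tr}\,\Sigma Q^2$, Eq. (D1) gives $\xi m_2\le\alpha+\sqrt{m_2\mu}$. When $\mu\le1/\xi$, it follows that

$$m_2\le2\alpha/\xi+\mu/\xi^2\lesssim\xi^{-3}.\tag{D2}$$

The Lyapunov equation for $\Sigma$ gives ${\rm Tr}\,A^{-1}\Sigma=\|A^{-1}\|^2$, so $\mu\tau_{\rm corr}=\mathbb E\|A^{-1}\|^2/N$. The equation for $Q$ gives $2A^{-\mathsf T}A^{-1}=QA^{-1}+A^{-\mathsf T}Q$, and hence

$$\|A^{-1}\Sigma^{1/2}\|^2={\rm Tr}\,\Sigma QA^{-1}\le\|Q\Sigma^{1/2}\|\,\|A^{-1}\Sigma^{1/2}\| .$$

Consequently,

$$2\int_0^\infty\|A^{-1}h\|^2dt=\|A^{-1}\Sigma^{1/2}\|^2\le{\rm Tr}\,\Sigma Q^2 .$$

We also have $2\int_0^\infty\|h\|^2dt={\rm Tr}\,\Sigma$ and $4\int_0^\infty t\|h\|^2dt={\rm Tr}\,\Sigma Q$.

For any $t\ge0$, write $A^{-1}=\int_0^th(t')\,dt'+A^{-1}h(t)$. Apply Cauchy–Schwarz with weight $1+t'$ to the integral, and average the squared norm over $0\le t\le t_*$. The result is

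$$\|A^{-1}\|^2\le\ln(1+t_*)\Big({\rm Tr}\,\Sigma+\frac12{\rm Tr}\,\Sigma Q\Big)+\frac{{\rm Tr}\,\Sigma Q^2}{t_*}.$$

Take $t_*=\xi^{-3}$, average over the ensemble, and use Eq. (D2) and $\mu\ge1$. This gives $\tau_{\rm corr}\lesssim L(1+\tau_{\rm mem})$. ∎
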